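# Causal Inference under Approximately Linear Network Interference: The Trade-off between Extrapolation and Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that remove interference bias by means of a linear model extrapolate, and extrapolation magnifies any error in the model. We determine how much of it is necessary for estimating the total treatment effect. Outcomes are bounded, the network is known, and its edge weights are unknown. Our rates are worst-case over networks with $n$ units and in- and out-degrees at most $d$, and are quoted here for large $d$ and $n\ge d^2$.

The *extrapolation factor* of an estimator that is linear in the outcomes is its mean absolute weight, scaled to equal one for the difference in means. Suppose this factor may not exceed a fixed number strictly between the positive integers $r$ and $r+1$. We show that, under exactly linear interference, the smallest worst-case mean squared error over all designs and linear estimators is $\Theta(d^{1+1/(r(r+1))}/n)$. A new mixture of cluster-based and Bernoulli randomization attains this rate with an unbiased estimator.

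We then let outcomes deviate from linearity by at most a known $\epsilon\in[\sqrt{d/n},1]$. Over all designs and all estimators, linear or not, the minimax root mean squared error is of order $\epsilon\big(1+\sqrt{\log d/\log(s\log d)}\big)$, where $s=n\epsilon^2/d$. Finally, even when $\epsilon=0$, the minimax mean squared error is $\Omega(d\sqrt{\log d}/n)$.

## 1 Introduction

An experiment on a social network or a marketplace is usually run to learn the total treatment effect (TTE), the change in the average outcome between treating nobody and treating everybody. When units affect each other, a comparison of treated and control units captures only part of this effect. Randomizing clusters captures more of it, but still misses the spillovers that cross cluster boundaries.

A linear model offers a remedy. If the experiment captures a known fraction $1/\rho$ of every spillover, the observed spillover can be multiplied by $\rho$. Jiang and Wang (2023) build a mixture of cluster-based and Bernoulli randomization on this principle. Their *weight-invariant* design is unbiased without knowledge of the edge weights and has variance $O(d^3/n)$.

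As they note, however, linearity is only a first-order approximation. Responses saturate, effects travel more than one step, and some edges go unrecorded. The multiplier $\rho$ acts on these errors too, and in their design it is of order $d$ on a $d$-regular network. With a hundred neighbors per unit, a model error of one percent can therefore be as large as the effect itself. At the other extreme, the conflict graph design of Kandiros et al. (2024) does not extrapolate, and has variance $O(d^2/n)$. This paper asks how much variance can be saved with a given amount of extrapolation, and what accuracy remains possible when the model is slightly wrong.

Section 3 defines the approximately linear model and the extrapolation factor. Section 4 gives, for each integer $r\ge1$, a weight-invariant mixed design whose extrapolation factor is arbitrarily close to $r$. Table 1 compares it with earlier methods. An arbitrarily small amount of extrapolation already lowers the variance bound from $d^2/n$ to $d^{3/2}/n$.

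| Method | Extrapolation factor | Order of variance bound |
|---|---|---|
| Weight-invariant mixed design (Jiang and Wang, 2023) | $\Theta(d)$ | $d^3/n$ |
| Pseudoinverse estimator (Cortez-Rodriguez et al., 2023) | $\Theta(\sqrt d)$ | $d^3/n$ |
| Conflict graph design (Kandiros et al., 2024) | $1$ | $d^2/n$ |
| This paper, $r=1$ | $\le 1+\eta$ | $d^{3/2}/n$ |
| This paper, $r=2$ | $\le 2+\eta$ | $d^{7/6}/n$ |
| This paper, $r=3$ | $\le 3+\eta$ | $d^{13/12}/n$ |

*Table 1: Guarantees on $d$-regular networks under the exactly linear model, for a fixed treatment probability and fixed $\eta>0$.*

Section 5 shows that these exponents are optimal in the worst case over networks, when $n\ge d^2$. Among linear estimators and under any design, raising the extrapolation factor from $r+\eta$ to $r+1-\eta$ does not improve the rate. The same section determines the minimax error over all designs and all estimators, up to universal constants, for every $n$, $d$ and model error $\epsilon\in[\sqrt{d/n},1]$. For $\epsilon=0$ we show that the rate $d/n$ is unattainable, although our bounds there differ by a factor of $\sqrt{\log d}/\log\log d$. Section 6 gives finite-sample confidence intervals.

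## 2 Related Works

Saveski et al. (2017) combined cluster-based and Bernoulli randomization to test for interference. Jiang and Wang (2023) turned the combination into an estimator, drawing on the randomized clusterings of Ugander and Yin (2023). We take the idea of weight invariance from them. Their $\Omega(d^{1.5}/n)$ lower bound concerns their own estimator under mixed designs, whereas ours allow every design.

Our clusters are ego clusters, as in Saint-Jacques et al. (2019) and Liu et al. (2026). Sampling a sparse set of focal units and then resolving their conflicts is the approach of Kandiros et al. (2024), who allow arbitrary neighborhood interference. They resolve conflicts between whole neighborhoods. We resolve them at each shared neighbor, with a new rule for deciding which claims to honor.

Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory over all designs and estimators for correctly specified exposure mappings. Borusyak et al. (2026) optimize the design and a recentered estimator in a linear model with known weights and a common coefficient. Delarue and Lobel (2026) study minimax static estimators under Bernoulli assignment. Eichhorn et al. (2024) bound the bias of the pseudoinverse estimator when a low-order model is misspecified. Leung (2022) and Sävje (2024) treat approximate or misspecified exposure mappings. To our knowledge, the optimal trade-off between variance and sensitivity to model error has not been determined in this literature.

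Approximately linear models go back to Sacks and Ylvisaker (1978), and the amplification of uniform model error is familiar in linear bandits (Lattimore et al., 2020). Our proofs borrow three further ideas. The notion of shadowing below resembles the spread condition of Alweiss et al. (2021). Our joining probabilities invert a noise operator, as is done in population recovery (Moitra and Saks, 2013). The lower bound for general estimators uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$. The relation $x\asymp y$ means that $x/y$ lies between two positive universal constants.

### 3.1 Model

The units $[n]$ are the vertices of a known directed network $G$ whose in- and out-degrees are at most $d$, where $1\le d<n$. Let $N_i$ consist of $i$ and the neighbors that may affect it, and let $S_j=\{i:j\in N_i\}$. Both sets have at most $\Delta:=d+1$ elements. Potential outcomes are fixed functions of the assignment $\mathbf z\in\{0,1\}^n$, and the TTE is
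$$\tau=\frac1n\sum_{i=1}^n\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

**Assumption 1.** For all $i$ and $\mathbf z$,
$$Y_i(\mathbf z)=L_i(\mathbf z)+e_i(\mathbf z),\qquad L_i(\mathbf z)=\alpha_i+\sum_{j\in N_i}c_{ij}z_j,\qquad |e_i(\mathbf z)|\le\epsilon .$$

**Assumption 2.** For all $i$ and $\mathbf z$, $0\le L_i(\mathbf z)\le1$. In particular, $\sum_j|c_{ij}|\le1$.

The coefficients are unknown, and the remainder $e_i$ may depend on the entire assignment. Let $\mathcal Y_\epsilon(G)$ be the resulting class. With $\epsilon=0$, $c_{ii}=\beta_i$ and $c_{ij}=\gamma v_{ij}$, this is the unknown-weights model of Jiang and Wang (2023), up to rescaling.

The remainder covers several common departures from that model. Unrecorded edges contribute at most their total absolute weight at a unit. A smooth response $h(\gamma\sum_jv_{ij}z_j)$ with $\sum_j|v_{ij}|\le1$ contributes at most $\gamma^2\|h''\|_\infty/2$. Linear peer effects of strength $\gamma$ that travel two or more steps contribute $O(\gamma^2)$.

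A *design* is any distribution of $\mathbf z$. An *estimator* is any measurable function of $\mathbf z$, the observed outcomes, and the experimenter's auxiliary randomness. The minimax error is
$$R(n,d,\epsilon)=\max_G\ \inf_{\text{design},\,\hat\tau}\ \sup_{Y\in\mathcal Y_\epsilon(G)}\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.$$

### 3.2 Linear Estimators and Extrapolation

**Definition 1 (Extrapolation Factor).** An estimator is *linear* if $\hat\tau=w_0+\frac1n\sum_{i=1}^nw_iY_i(\mathbf z)$, where the weights may depend on $\mathbf z$ and the auxiliary randomness but not on the outcomes. Its extrapolation factor is
$$\operatorname{Ext}(\hat\tau)=\frac1{2n}\sum_{i=1}^n\mathbb E|w_i|.$$

The difference in means and the Horvitz–Thompson, Hájek, least squares, pseudoinverse and mixed estimators are all linear. We write $R_{\rm lin}$ for the minimax error over all designs and linear estimators.

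A remainder of size $\epsilon$ shifts $\mathbb E\hat\tau$ by at most $2\epsilon\operatorname{Ext}(\hat\tau)$. When the weights are functions of $\mathbf z$, the choice $e_i=\epsilon\operatorname{sign}(w_i)$ attains this shift. Horvitz–Thompson estimators have factor $1$, and the mixed estimator of Jiang and Wang with multiplier $\rho\ge1$ has factor $2\rho-1$.

Our rates are expressed through
$$m_r=\min\{d^{1/r},\,n/d\},\qquad V_r=\frac dn\,m_r^{1/(r+1)},$$
with $m_0=n/d$ and hence $V_0=1$. If $n\ge d^2$ and $r\ge1$, then $V_r=d^{1+1/(r(r+1))}/n$.

## 4 A Mixed Design with Bounded Extrapolation

### 4.1 Constructing the Clusters

Fix an integer $r\ge1$, a density parameter $\mu\in(0,1/8]$ and a treatment probability $p\in(0,1)$. Set
$$q=\mu/\Delta,\qquad \rho=r\,\mathrm e^{2\mu},\qquad M=\min\{\Delta^{1+1/r},n\}\le4d\,m_r .$$

We sample *seeds* with probability $q$, and want each unit of $N_i$ to join the cluster of a seed $i$ with probability $1/\rho$. A unit can honor only about $r$ such claims, so a unit next to many seeds must refuse some. The danger is that a few seeds cause refusals for very many others at once, which creates strong correlations. We therefore let a set of seeds displace only those units that are adjacent to a substantial share of its common neighbors.

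**Definition 2 (Shadowing).** For nonempty $B\subseteq[n]$, let $D(B)=|\bigcap_{l\in B}N_l|$. The set $B$ *shadows* a unit $i\notin B$ if
$$D(B)\ge1\quad\text{and}\quad D(B\cup\{i\})\ge\Delta^{-1/r}D(B).$$
For any $B$ with $i\notin B$, put $f_i(B)=0$ if $|B|\ge r$ and some nonempty subset of $B$ shadows $i$. Otherwise put $f_i(B)=1$.

The function $f_i$ is nonincreasing and $f_i(\emptyset)=1$. The next lemma shows that a small set displaces few units, and that at most $r$ claims survive at any unit.

**Lemma 1.** (a) For every $B$, at most $2^{|B|}M$ units $i\notin B$ have $f_i(B)=0$.

(b) If $B\subseteq S_j$, then $\sum_{i\in B}f_i(B\setminus\{i\})\le r$.

*Proof.* For nonempty $B'$, double counting gives $\sum_iD(B'\cup\{i\})\le\Delta D(B')$. Hence $B'$ shadows at most $M$ units, and (a) follows by summing over $B'\subseteq B$.

For (b), suppose that distinct $i_0,\dots,i_r\in B$ each contribute one to the sum. Since $|B|\ge r+1$, none of them is shadowed by a subset of the others. Every nonempty subset of $B$ has $D\ge1$, because $j$ belongs to all the neighborhoods involved. Adding the units one at a time gives
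$$1\le D(\{i_0,\dots,i_r\})<\Delta^{-1}D(\{i_0\})\le1,$$
a contradiction. ∎

Refusals would destroy weight invariance, so we correct for them. Given the seed set $A$ and $i\in S_j$, let $A_{ij}=(A\cap S_j)\setminus\{i\}$ and $O_{ij}=S_j\setminus(A\cup\{i\})$. Define
$$a_{ij}=(1-q)^{-|O_{ij}|}\sum_{U\subseteq O_{ij}}(-q)^{|U|}f_i(A_{ij}\cup U).\tag{1}$$
To analyze this quantity, write $x_l=\mathbf 1\{l\in A\}$ and
$$y_l=\frac{x_l-q}{1-q},\qquad y_B=\prod_{l\in B}y_l,\qquad\theta=\frac q{1-q}.$$
Note that $\theta d\le\mu$.

**Lemma 2.** We have $0\le a_{ij}\le\mathrm e^{2\mu}f_i(A_{ij})$ and
$$a_{ij}=\sum_{B\subseteq S_j\setminus\{i\}}\hat f_i(B)\,y_B,\qquad \hat f_i(B):=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f_i(B').\tag{2}$$

*Proof.* If $f_i(A_{ij})=0$, every term of (1) vanishes. Otherwise the sum in (1) is within $(1+q)^d-1<1$ of one, so
$$0\le a_{ij}\le\Big(\frac{1+q}{1-q}\Big)^d=(1+2\theta)^d\le\mathrm e^{2\mu}.$$
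The right side of (2) is the multilinear polynomial that agrees with $f_i$ on indicator vectors. It therefore equals $\sum_Bf_i(B)\prod_{l\in B}y_l\prod_{l\notin B}(1-y_l)$, with indices in $S_j\setminus\{i\}$. Substituting $y_l=1$ for seeds and $y_l=-\theta$ for other units gives (1). ∎

**Algorithm 1: Seeded Mixed Design**

1. Include each unit in $A$ independently with probability $q$.
2. Independently for each unit $j$, place $j$ in the cluster $C_i$ of a seed $i\in A\cap S_j$ with probability $a_{ij}/\rho$. With the remaining probability, leave $j$ unclustered.
3. Draw independent $T_i\sim\text{Bernoulli}(p)$ for $i\in[n]$, and set $z_j=T_i$ for all $j\in C_i$.
4. Give each unclustered unit an independent Bernoulli$(p)$ treatment.

By Lemmas 1(b) and 2, the probabilities in step 2 sum to at most one. Seeds follow step 2 like every other unit. Since $a_{ij}$ is independent of $x_i$ and has mean one by (2), the design is weight-invariant in the sense that
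$$P(j\in C_i\mid i\in A)=1/\rho\qquad\text{for every }j\in N_i .$$
For $r=1$ the rule is simple: a unit can join a seed only if no other seed claims it.

The sum in (1) need not be computed. Its terms with $U\ne\emptyset$ can be replaced by the single term
$$\big((1+q)^{|O_{ij}|}-1\big)(-1)^{|U|}f_i(A_{ij}\cup U),$$
where a nonempty $U$ is drawn afresh for each pair $(i,j)$ with probability proportional to $q^{|U|}$. This preserves the bounds in Lemma 2 and the conditional mean of $a_{ij}$, so the design is unchanged. The sizes of $A\cap S_j$ and $U$ have bounded exponential moments. The algorithm therefore takes $O(nd)$ expected operations.

### 4.2 Analysis of Bias and Variance

The estimator compares treated and control seeds and multiplies the result by $\rho$:
$$\hat\tau_s=\frac{\rho}{nq}\sum_{i\in A}\Big(\frac{T_i}p-\frac{1-T_i}{1-p}\Big)Y_i(\mathbf z).$$

**Theorem 1.** Under Algorithm 1, every unit is treated with probability $p$, and $\operatorname{Ext}(\hat\tau_s)=\rho$. On $\mathcal Y_0(G)$ the estimator is unbiased, and
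$$\operatorname{Var}(\hat\tau_s)\le\bar V:=\frac{3\rho^2\Delta}{\mu\,np(1-p)}+\frac{6(8\mu)^r}{r!}\cdot\frac Mn .$$
On $\mathcal Y_\epsilon(G)$ its root mean squared error is at most $2(\rho+1)\epsilon+(1+\epsilon)\sqrt{\bar V}$.

Appendix A.1 contains the proof. The first term of $\bar V$ comes from using only about $nq$ outcomes. The second comes from correlated refusals, and is controlled by the orthogonal expansion (2) and Lemma 1(a). Choosing $\mu=\frac\eta{8r}m_r^{-1/(r+1)}$ balances the two terms and gives the following.

**Corollary 1.** For every integer $r\ge1$ and $\eta\in(0,1)$, Algorithm 1 can be tuned so that $\operatorname{Ext}(\hat\tau_s)\le r+\eta$ and, on $\mathcal Y_0(G)$,
$$\operatorname{Var}(\hat\tau_s)\le \frac{C_{r,\eta}\,V_r}{p(1-p)},$$
where $C_{r,\eta}$ depends only on $r$ and $\eta$.

## 5 Optimality of the Design

### 5.1 Grid Networks

Our lower bounds use one family of networks.

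**Definition 3 (Grid Network).** Let $k\le d$ and $m$ be positive integers with $m^{k-1}\le d$ and $2md\le n$, and put $b=\lfloor d/k\rfloor$. A *block* has one *source* for each point of $[m]^k$, and a group of $b$ *receivers* for each pair $(t,a)\in[k]\times[m]$. Each receiver in group $(t,a)$ has an undirected edge to every source whose $t$-th coordinate is $a$. The $(k,m)$-grid network consists of $H=\lfloor n/(m^k+kmb)\rfloor$ disjoint blocks, padded with isolated units.

All degrees are at most $d$, a block has at most $2md$ units, and $kb\ge d/2$. Let $\phi=Hkmb/n$ be the fraction of units that are receivers.

The treatments of the sources in a block form a function $z:[m]^k\to\{0,1\}$. When a direction $t$ is fixed, we write a point as $(\ell,a)$, where $a$ is its $t$-th coordinate and $\ell\in[m]^{k-1}$ specifies a *line*. Norms, inner products and averages of functions on these finite sets refer to the uniform probability measure. A *density* is a nonnegative function with mean one. Put
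$$(Z_t\psi)(a)=\mathbb E_\ell[\psi(\ell)z(\ell,a)].$$

The next lemma says that no assignment creates a strong contrast along nearly all lines in all $k$ directions.

**Lemma 3.** Let $u_1,\dots,u_k:[m]\to\mathbb R$ have mean zero, with $\|u_t\|_1\le2$ and $\|u_t\|_2\le\sigma$. There are densities $\psi_t$ on $[m]^{k-1}$ with $\|\psi_t\|_2\le\Psi:=(1+\sigma^2)^{(k-1)/2}$ such that
$$\sum_{t=1}^k\langle u_t,Z_t\psi_t\rangle\le1 .$$

*Proof.* We use a hybrid argument. Let $u_t^\pm$ be the positive and negative parts of $u_t$, and put $\nu_t^\pm=1+u_t^\pm-\|u_t\|_1/2$. These are densities with $\|\nu_t^\pm\|_2^2\le1+\sigma^2$ and $\nu_t^+-\nu_t^-=u_t$. Take
$$\psi_t=\nu_1^+\otimes\dots\otimes\nu_{t-1}^+\otimes\nu_{t+1}^-\otimes\dots\otimes\nu_k^-.$$
The sum telescopes to $\langle z,\bigotimes_t\nu_t^+\rangle-\langle z,\bigotimes_t\nu_t^-\rangle\le1$. ∎

### 5.2 Linear Estimators

**Theorem 2.** For every integer $r\ge1$ and $\eta\in(0,1)$ there are $c,C>0$, depending only on $r$ and $\eta$, with the following property. If $\min\{d,n/d\}\ge C$, there is a network $G$ on which every design and every linear estimator with $\operatorname{Ext}(\hat\tau)\le r+1-\eta$ satisfy
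$$\sup_{Y\in\mathcal Y_0(G)}\mathbb E(\hat\tau-\tau)^2\ge c\,V_r .$$

The proof, in Appendix A.2, uses a grid with $r+1$ directions. The estimator may be biased, and the treatment probabilities are unrestricted. With Corollary 1, the theorem shows that $V_r$ is the optimal rate for every fixed extrapolation budget strictly between $r$ and $r+1$.

These steps also appear in the minimax error under misspecification. Its leading constant is an even integer, which changes as $\epsilon^2$ passes each $V_r$.

**Corollary 2.** Fix an integer $r\ge1$. Along any sequence with $d\to\infty$, $V_r=o(\epsilon^2)$ and $\epsilon^2=o(V_{r-1})$,
$$R_{\rm lin}(n,d,\epsilon)=\big(2(r+1)+o(1)\big)\,\epsilon .$$

The proof is in Appendix A.3.

### 5.3 Arbitrary Estimators

When $\epsilon\ge\sqrt{d/n}$, nonlinear estimators can improve the worst-case error by at most a constant factor.

**Theorem 3.** Let $1\le d<n$ and $\sqrt{d/n}\le\epsilon\le1$. Put $s=n\epsilon^2/d$, and let $r^*$ be the least integer $r\ge1$ with $(rs)^r\ge m_r$. Then
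$$R(n,d,\epsilon)\asymp r^*\epsilon .$$
The upper bound is attained by $\hat\tau_s$ with $r=r^*$, $\mu=1/(24s)$ and $p=1/2$. In particular, if $d\ge16$ and $n\ge d^2$, then
$$R(n,d,\epsilon)\asymp\epsilon\left(1+\sqrt{\frac{\log d}{\log(s\log d)}}\right).$$

Thus, for $n\ge d^2$ and $d\to\infty$, model error is amplified by only a bounded factor precisely when $n\epsilon^2\ge d^{1+\Omega(1)}$. The same argument has a consequence for the exactly linear model.

**Theorem 4.** There are universal $c,C>0$ such that, for $d\ge C$ and $n\ge d^2$,
$$c\,\frac{d\sqrt{\log d}}n\le R(n,d,0)^2\le C\,\frac{d\log d}{n\log\log d}.$$

Appendix A.4 proves both theorems. For each assignment, the dual form of Lemma 3 supplies a change in the edge weights that moves the TTE, but moves the observed outcomes only by a constant plus a term of relative size $1/k$. Baselines and remainder then absorb the change in the outcomes.

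## 6 Inference

Let $W=\frac1n\sum_i|w_i|$ be the realized mean absolute weight of $\hat\tau_s$, so that $\mathbb EW=2\rho$. Following the bias-aware approach of Armstrong and Kolesár (2018), we add the largest possible model error to the sampling error.

**Lemma 4.** Under Assumptions 1–2 and Algorithm 1, for any $\alpha\in(0,1)$, the interval
$$\hat\tau_s\pm\Big(\epsilon(W+2)+\sqrt{\bar V/\alpha}\Big)$$
contains $\tau$ with probability at least $1-\alpha$.

*Proof.* Let $\hat\tau_L$ and $\tau_L$ be the estimator and the TTE computed from the linear parts $L_i$. Assumption 1 gives
$$|\hat\tau_s-\tau|\le|\hat\tau_L-\tau_L|+\epsilon(W+2).\tag{3}$$
Apply Chebyshev's inequality and Theorem 1 to the first term. ∎

With the tuning of Theorem 3 and fixed $\alpha$, the expected length of this interval has the order of the minimax error.

## 7 Conclusions

A linear model of interference can be exploited with little extrapolation. For $n\ge d^2$, a factor slightly above $r$ yields variance $O(d^{1+1/(r(r+1))}/n)$. In the worst case, no design and linear estimator improves this rate with a fixed factor below $r+1$. When the model error is a known $\epsilon\in[\sqrt{d/n},1]$, the same design is minimax rate-optimal among all designs and estimators.

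Several questions remain open. Our bounds do not match at $\epsilon=0$, or when the extrapolation budget is exactly an integer. The exact constants in Corollary 2 are proved only for linear estimators. Finally, our lower bounds for $\epsilon>0$ use remainders that reach beyond immediate neighbors, and the rates may be smaller if the remainder is also confined to $N_i$.

# Appendix

## A Proof of Main Results

### A.1 Proof of Theorem 1

Every treatment is a Bernoulli$(p)$ variable drawn independently of the clustering. Put $\omega_i=(T_i-p)/(p(1-p))$, so that $w_i=\rho x_i\omega_i/q$. Since $\mathbb E|\omega_i|=2$, the extrapolation factor is $\rho$.

Now let $\epsilon=0$. We split the variance according to the three stages of randomization.

*Step 1: the treatments.* Condition on $A$ and the clusters $\mathbf C$. For a seed $l$, the coefficient of $T_l$ in $L_i$ is $K_{il}=\sum_{j\in C_l\cap N_i}c_{ij}$, and $\sum_l|K_{il}|\le1$. The identity $\omega_i(T_i-p)=1+(1-2p)\omega_i$ gives
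$$\omega_iL_i=K_{ii}+\omega_i\tilde L_i,$$
where $\tilde L_i$ is $L_i$ with $T_i$ replaced by $1-p$. The variable $\tilde L_i$ lies in $[0,1]$ and is independent of $T_i$. Hence $\omega_i\tilde L_i$ has mean zero and variance at most $1/(p(1-p))$. For distinct seeds $i$ and $l$, we have $\mathbb E[\omega_i\tilde L_i\,\omega_l\tilde L_l]=K_{il}K_{li}$. These covariances sum to at most $|A|$, and $\mathbb E|A|=nq$. Therefore
$$\mathbb E\operatorname{Var}(\hat\tau_s\mid A,\mathbf C)\le\frac{\rho^2}{nq}\Big(\frac1{p(1-p)}+1\Big).$$

*Step 2: the clusters.* By Step 1,
$$\mathbb E[\hat\tau_s\mid A,\mathbf C]=\frac\rho{nq}\sum_j\sum_{i\in A\cap S_j}c_{ij}\mathbf 1\{j\in C_i\}.$$
Given $A$, the terms for different $j$ are independent, and each $j$ joins at most one cluster. The conditional variance is thus at most $\frac{\rho}{n^2q^2}\sum_{i,j}c_{ij}^2x_ia_{ij}$. Its expectation is at most $\rho/(nq)$.

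*Step 3: the seeds.* For $i\notin B$, let $c_i(B)=\sum_{j\in N_i:\,B\subseteq S_j}c_{ij}$. Using (2) and $x_i/q=1+y_i/\theta$,
$$\mathbb E[\hat\tau_s\mid A]=\frac1n\sum_i\Big(1+\frac{y_i}\theta\Big)\sum_{B\not\ni i}\hat f_i(B)c_i(B)y_B=\tau+\frac{X_1+X_2}n,$$
where
$$X_1=\sum_{B\ne\emptyset}y_B\sum_{i\notin B}\hat f_i(B)c_i(B),\qquad X_2=\frac1\theta\sum_{B\neq\emptyset}y_B\sum_{i\in B}\hat f_i(B\setminus\{i\})\,c_i(B\setminus\{i\}).$$
The variables $y_B$ are orthogonal, with $y_\emptyset=1$ and $\mathbb Ey_B^2=\theta^{|B|}$. In particular, $\hat\tau_s$ is unbiased.

We have $\hat f_i(B)^2\le4^{|B|}$. Since $|c_i(B)|\le1$, for each $i$ and each integer $l\ge0$,
$$\sum_{B\not\ni i,\ |B|=l}c_i(B)^2\le\sum_{j\in N_i}|c_{ij}|\binom dl\le\frac{d^l}{l!}.$$
If $B\ne\emptyset$ and $f_i(B)=1$, then $f_i$ equals one on all subsets of $B$, so $\hat f_i(B)=0$. Consequently only sets with $|B|\ge r$ appear in $X_1$. By Lemma 1(a), each of its inner sums has at most $2^{|B|}M$ nonzero terms. The Cauchy–Schwarz inequality and $8\theta d\le8\mu\le1$ give
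$$\mathbb EX_1^2\le nM\sum_{l\ge r}\frac{(8\theta d)^l}{l!}\le\mathrm e\,nM\frac{(8\mu)^r}{r!}.$$
The inner sum in $X_2$ has $|B|$ terms, so in the same way
$$\mathbb EX_2^2\le\frac n\theta\sum_{l\ge0}(l+1)\frac{(4\theta d)^l}{l!}\le\frac{\mathrm e\,n}q .$$

Adding the three contributions,
$$\operatorname{Var}(\hat\tau_s)\le\frac1{nq}\Big(\frac{\rho^2}{p(1-p)}+\rho^2+\rho+2\mathrm e\Big)+\frac{2\mathrm e(8\mu)^r}{r!}\cdot\frac Mn\le\bar V,$$
because $\rho^2+\rho+2\mathrm e\le8\rho^2\le2\rho^2/(p(1-p))$.

For general $\epsilon$, take $L^2$ norms in (3). The $|w_i|$ are independent, so $\operatorname{Var}(W)\le\rho^2/(nqp(1-p))\le\bar V$. Hence $(\mathbb EW^2)^{1/2}\le2\rho+\sqrt{\bar V}$, which gives the last claim. ∎

### A.2 Proof of Theorem 2

We work with any integer $k\ge1$, since $k=1$ is needed for Corollary 2. Fix $\delta\in(0,1/10)$, and take the $(k,m)$-grid network with $m=\lfloor\delta m_{k-1}\rfloor$. If $\min\{d,n/d\}$ is large in terms of $k$ and $\delta$, then
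$$m\ge\delta m_{k-1}/2,\qquad m^{k-1}\le\delta d,\qquad md\le\delta n.$$
It follows that $\phi\ge(1-2\delta)/(1+2\delta)\ge1-4\delta$.

*Step 1: a prior.* For each block $h$ and direction $t$, draw a uniform line $\ell_{ht}$. Give every receiver in group $(t,a)$ of block $h$ the outcome
$$\tfrac12+\alpha_{hta}+\alpha'_{ht}+\gamma_{ht}\,z_h(\ell_{ht},a),$$
where $z_h$ is the assignment of the sources of that block. The coefficients are uniform on $\{\pm1/6\}$, and all draws are independent. Other units have outcome $1/2$. These outcomes belong to $\mathcal Y_0(G)$.

Fix a realization of $\mathbf z$ and of the weights, which are independent of the prior. Let $u_{ht}(a)$ be the average weight in group $(t,a)$ of block $h$, let $\bar u_{ht}$ be its mean over $a$, and put
$$\xi_{ht}(\ell)=\mathbb E_a[u_{ht}(a)z_h(\ell,a)]-1.$$
The coefficients of $\alpha_{hta}$, $\alpha'_{ht}$ and $\gamma_{ht}$ in $\hat\tau-\tau$ are $bm/n$ times $u_{ht}(a)/m$, $\bar u_{ht}$ and $\xi_{ht}(\ell_{ht})$, respectively. The prior mean of $(\hat\tau-\tau)^2$ is therefore at least
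$$\frac1{36}\Big(\frac{bm}n\Big)^2\sum_hQ_h,\qquad Q_h=\sum_t\Big(\frac{\|u_{ht}\|_2^2}m+\bar u_{ht}^2+\|\xi_{ht}\|_2^2\Big).$$
Call a block *accurate* if $Q_h\le\delta^22^{-k}m^{-(k-1)/k}$, and let $F$ be the fraction of accurate blocks. Averaging over the design and using $Hbm=\phi n/k$,
$$\sup_{\mathcal Y_0(G)}\mathbb E(\hat\tau-\tau)^2\ge\frac{\phi\delta^22^{-k}}{36k}\cdot\frac{b\,m^{1/k}}n\,\mathbb E(1-F)\ge c_{k,\delta}V_{k-1}\,\mathbb E(1-F).\tag{A1}$$

*Step 2: accurate blocks need large weights.* Fix an accurate block and drop the index $h$. Put $\sigma=m^{1/(2k)}$, so that $\Psi^2\le2^{k-1}m^{(k-1)/k}$. For every $t$,
$$\|u_t\|_2\le\delta\sigma,\qquad|\bar u_t|\le\delta,\qquad\|\xi_t\|_2\le\delta/\Psi .$$
Let $\lambda_t=\|u_t\|_1/2+\delta$. The functions $(u_t-\bar u_t)/\lambda_t$ satisfy the hypotheses of Lemma 3. Since $0\le Z_t\psi_t\le1$, the lemma gives
$$1\ge\sum_t\frac{1+\langle\psi_t,\xi_t\rangle-\bar u_t\langle1,Z_t\psi_t\rangle}{\lambda_t}\ge(1-2\delta)\sum_t\frac1{\lambda_t}.$$
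By the inequality between arithmetic and harmonic means, $\frac1k\sum_t\lambda_t\ge(1-2\delta)k$. The average of $|w_i|/2$ over the receivers of the block is thus at least $(1-3\delta)k$. Summing over accurate blocks,
$$\frac1{2n}\sum_i|w_i|\ge\phi(1-3\delta)kF\ge(1-7\delta)kF.\tag{A2}$$

*Step 3: conclusion.* Take $k=r+1$ and $\delta=\eta/(14k)$. If $\operatorname{Ext}(\hat\tau)\le k-\eta$, then (A2) gives $(k-\eta/2)\mathbb EF\le k-\eta$. Hence $\mathbb E(1-F)\ge\eta/(2k)$, and (A1) completes the proof. ∎

### A.3 Proof of Corollary 2

The hypotheses imply $\epsilon\to0$ and $n/d\to\infty$. The upper bound follows from Theorem 1 and Corollary 1 with $p=1/2$ and arbitrarily small $\eta$.

For the lower bound, use the network of Appendix A.2 with $k=r$ and fixed $\delta$. It suffices to consider linear estimators whose worst-case root mean squared error is at most $2(r+1)\epsilon$. By Jensen's inequality, replacing the weights by their conditional expectations given $\mathbf z$ does not increase the error. We may thus assume that they are functions of $\mathbf z$. Inequality (A1) and $\epsilon^2=o(V_{r-1})$ give $\mathbb EF\to1$. Moreover, $F=0$ when $\mathbf z\in\{\mathbf 0,\mathbf 1\}$, because then $|\xi_{ht}|\ge1-|\bar u_{ht}|$.

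Define $e_i(\mathbf 0)=\epsilon$, $e_i(\mathbf 1)=-\epsilon$, and $e_i(\mathbf z)=\epsilon\operatorname{sign}w_i(\mathbf z)$ for all other $\mathbf z$. Compare the outcomes $Y_i=\frac12+e_i$ and $Y_i=\frac12-e_i$. At any nonconstant $\mathbf z$, their estimation errors differ by $2\epsilon(\frac1n\sum_i|w_i|+2)$. By (A2), at every $\mathbf z$ the errors differ in absolute value by at least $4\epsilon((1-7\delta)r+1)F$. One of the two root mean squared errors is therefore at least
$$2\epsilon\big((1-7\delta)r+1\big)\mathbb EF.$$
Since $\delta$ can be arbitrarily small, the result follows. ∎

### A.4 Proofs of Theorems 3 and 4

We first dualize Lemma 3. As there, $\Psi=(1+\sigma^2)^{(k-1)/2}$.

**Lemma A.1.** Let $k\ge2$, $\sigma\ge1$ and $z:[m]^k\to\{0,1\}$. For at least $k/2$ directions $t$, there is a density $\psi$ with $\|\psi\|_2\le\Psi$ such that
$$Z_t\psi=\kappa+g'+g'',\qquad\|g'\|_\infty\le\frac2k,\qquad\|g''\|_2\le\frac2{\sigma k},$$
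where $\kappa$ is a constant. Necessarily $|\kappa|\le3$.

*Proof.* Call a direction *bad* if no such decomposition exists. For a bad $t$, the compact convex set of functions $Z_t\psi$ is disjoint from the closed convex set of sums $\kappa+g'+g''$ with $\kappa\in\mathbb R$. Strict separation gives a nonzero $u_t$, which has mean zero because $\kappa$ is unrestricted, such that
$$\langle u_t,Z_t\psi\rangle>\frac2k\Big(\|u_t\|_1+\frac{\|u_t\|_2}\sigma\Big)$$
for all densities with $\|\psi\|_2\le\Psi$. Scale $u_t$ so that the bracket equals one, and put $u_t=0$ in the other directions. Lemma 3 shows that at most $k/2$ directions are bad. The bound on $\kappa$ follows from $0\le Z_t\psi\le1$. ∎

**Lemma A.2.** There is a universal $c>0$ such that the following holds. If an integer $k\ge2$ and a number $\sigma\ge1$ satisfy $(8\sigma^2)^{2k}\le m_k$, then for every $\epsilon>0$,
$$R(n,d,\epsilon)^2\ge c\min\{k^2\epsilon^2,\ \sigma^2kd/n\}.$$
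Under the same condition, $R(n,d,0)^2\ge c\,kd/n$.

*Proof.* Put $J=\lceil\Psi^2\sigma^2k^2\rceil$ and $m=\lceil\Psi^4\sigma^4k^4\rceil$. Since $\Psi^4\sigma^4\le(2\sigma^2)^{2k}/4$ and $k^4\le4^{2k}$, we have $m\le m_k/2$. Also $k\le d$. The $(k,m)$-grid network therefore exists. Its blocks contain at least half of the units, so $\phi\ge1/8$.

*Step 1: a prior.* For every $z:[m]^k\to\{0,1\}$ and direction $t$, fix $\psi,\kappa,g',g''$ as in Lemma A.1. In bad directions set all four to zero, so that $Z_t\psi=\kappa+g'+g''$ still holds. For constant $z$, choose $\psi=1$ and $g'=g''=0$. Subscripts $ht$ denote these objects for the assignment $z_h$ of block $h$. They are deterministic functions of $\mathbf z$.

For each $(h,t)$, draw independent uniform lines $\ell_{ht1},\dots,\ell_{htJ}$. For a receiver $i$ in group $(t,a)$ of block $h$, set
$$L_i(\mathbf z)=\tfrac12+\alpha_{hta}+\alpha'_{ht}+\frac1J\sum_{j=1}^J\gamma_{htj}\,z_h(\ell_{htj},a),\qquad e_i(\mathbf z)=-3k\epsilon\,\zeta\,g'_{ht}(a).$$
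Other units have outcome $1/2$. The coordinates of $\vartheta=(\alpha,\alpha',\gamma,\zeta)$ are independent of each other and of the lines, each with density $6\cos^2(3\pi x)$ on $[-1/6,1/6]$. This density has Fisher information $36\pi^2$. The joint density $\Pi$ of $\vartheta$, extended by zero, is continuously differentiable.

The outcomes belong to $\mathcal Y_\epsilon(G)$. The remainders vanish at $\mathbf 0$ and $\mathbf 1$, so
$$\tau=\frac{bm}{nJ}\sum_{h,t,j}\gamma_{htj}.$$

*Step 2: a direction that the data cannot detect.* Fix $\mathbf z$ and the lines, and let
$$\hat g_{ht}(a)=\frac1J\sum_j\psi_{ht}(\ell_{htj})\,z_h(\ell_{htj},a).$$
Over the draw of the lines, this has mean $(Z_t\psi_{ht})(a)$ and variance at most $\Psi^2/J$. Define a vector $\dot\vartheta$ by
$$\dot\gamma_{htj}=\psi_{ht}(\ell_{htj}),\qquad\dot\alpha'_{ht}=-\kappa_{ht},\qquad\dot\alpha_{hta}=(Z_t\psi_{ht}-\hat g_{ht}-g''_{ht})(a),\qquad\dot\zeta=\frac1{3k\epsilon}.$$
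Moving $\vartheta$ along $\dot\vartheta$ changes each observed outcome at the rate $Z_t\psi-\kappa-g'-g''=0$.

Let $\dot\tau$ be the rate at which $\tau$ changes. In each block, $\psi_{ht}$ has mean one in at least $k/2$ directions and vanishes in the others. Averaging over the lines gives
$$\mathbb E\dot\tau\ge\frac{bm}n\cdot\frac{Hk}2=\frac\phi2\ge\frac1{16}.$$
For the Euclidean length of $\dot\vartheta$,
$$\mathbb E|\dot\vartheta|^2\le Hk\Big(J\Psi^2+9+\frac{m\Psi^2}J+\frac{4m}{\sigma^2k^2}\Big)+\frac1{9k^2\epsilon^2}.$$
By the choice of $J$ and $m$, the four terms in the bracket are at most $2$, $1$, $1$ and $4$ times $m/(\sigma k)^2$. Since $Hkm\le n/b\le2kn/d$,
$$\mathbb E|\dot\vartheta|^2\le\frac{16n}{\sigma^2kd}+\frac1{9k^2\epsilon^2}.\tag{A3}$$

*Step 3: integration by parts.* We may truncate $\hat\tau$ to $[-1,1]$, since $|\tau|\le1$ under the prior. Condition on $\mathbf z$, the auxiliary randomness and the lines, all of which are independent of $\vartheta$. As a function of $\vartheta$, the estimator is constant in the direction $\dot\vartheta$, while $\tau$ has constant derivative $\dot\tau$. Integrating by parts in that direction gives
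$$\int(\hat\tau-\tau)\,(\dot\vartheta\cdot\nabla\Pi)\,d\vartheta=\dot\tau.$$
The score $\dot\vartheta\cdot\nabla\log\Pi$ has second moment $36\pi^2|\dot\vartheta|^2$. Averaging over the conditioning variables and applying the Cauchy–Schwarz inequality,
$$\frac1{16^2}\le(\mathbb E\dot\tau)^2\le36\pi^2\,\mathbb E|\dot\vartheta|^2\cdot\mathbb E(\hat\tau-\tau)^2 .$$
With (A3), this proves the first claim for every design and estimator.

For $\epsilon=0$, take $\sigma=1$ and remove $\zeta$ and the remainder. In the definition of $\dot\alpha_{hta}$, replace $g''$ by $g'+g''$, whose $L^2$ norm is at most $4/k$. The observed outcomes are again unchanged along $\dot\vartheta$, and (A3) becomes $\mathbb E|\dot\vartheta|^2\le40n/(kd)$. Step 3 gives the second claim. ∎

**Proof of Theorem 3.** For the upper bound, take $r=r^*$, $\mu=1/(24s)$ and $p=1/2$. Since $r!\ge(r/3)^r$,
$$\frac{(8\mu)^r}{r!}\le(rs)^{-r}\le\frac1{m_r}.$$
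Together with $M\le4dm_r$, this gives $\bar V=O(r^2sd/n)=O(r^2\epsilon^2)$. Theorem 1 then gives error $O(r^*\epsilon)$.

For the lower bound, note that under any design one of $\mathbf 0$ and $\mathbf 1$ has probability at most $1/2$. Take $L_i=1/2$, and let the remainders all equal $\epsilon$, or all equal $-\epsilon$, at that assignment and vanish elsewhere. The two TTEs differ by $2\epsilon$, and the data coincide with probability at least $1/2$. Thus $R^2\ge\epsilon^2/2$, which suffices if $r^*\le16$.

If $r^*\ge17$, put $r=r^*-1$, $k=\lfloor r/8\rfloor\ge2$ and $\sigma^2=ks$. By the minimality of $r^*$,
$$(8\sigma^2)^{2k}\le(rs)^r<m_r\le m_k .$$
Since $\sigma^2kd/n=k^2\epsilon^2$, Lemma A.2 gives $R^2\ge ck^2\epsilon^2$, and $k\asymp r^*$.

Finally, suppose $d\ge16$ and $n\ge d^2$. Then $r^*$ is the least $r\ge1$ with $r^2\log(rs)\ge\log d$. Put $\Lambda=\log(s\log d)>1$ and $r_0=\sqrt{\log d/\Lambda}$. For $1\le r<r_0$ we have $\log(rs)\le\Lambda$, so $r^*\ge r_0$. For $r\ge2r_0$ we have $\log(rs)\ge(\Lambda-\log\Lambda)/2\ge\Lambda/4$, so $r^*\le\lceil2r_0\rceil$. Hence $r^*\asymp1+r_0$. ∎

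**Proof of Theorem 4.** For the lower bound, apply Lemma A.2 with $\sigma=1$ and $k=\lfloor\sqrt{\log d}/3\rfloor$. For large $d$ we have $k\ge2$ and $64^k\le d^{1/k}=m_k$. For the upper bound, use $R(n,d,0)\le R(n,d,\sqrt{d/n})$ and Theorem 3 with $s=1$. ∎
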